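# Nonlinear wavelet regression without sufficient follow-up: the minimax rate for censored autoregressive lifetimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When follow-up ends before the largest lifetimes, independent right censored data do not identify the regression function. We study the same situation for lifetimes $Y_t=\rho Y_{t-1}+Z_t$, where $0<\rho<1$ is unknown and the pairs $(X_t,Z_t)$ of covariates and nonnegative innovations are i.i.d. with unknown law. The censoring times are i.i.d., bounded and independent of these pairs. Suppose that the regression function and the design density are piecewise $r$-smooth, that the innovations have a bounded conditional moment of order $p>2$, and that a run of $j$ censored observations has conditional probability $O(\rho^{aj})$. Under a nondegeneracy condition, we determine the minimax mean integrated squared error up to constants. Its order is $n^{-2r/(2r+1)}$ for $a>2$, $(\log n/n)^{2r/(2r+1)}$ for $a=2$, and $n^{-2r/\{2r+1+r(2-a)/(p-1)\}}$ for $a<2$. A wavelet estimator tuned to the class attains it, even if every observation in some range of covariates is censored.

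**Résumé.** Nous considérons des durées de vie autorégressives d'ordre un, dont les couples covariable–innovation sont i.i.d., sous une censure i.i.d. indépendante et un suivi insuffisant. Sous des conditions de moments et de non-dégénérescence, nous déterminons la vitesse minimax d'estimation d'une fonction de régression régulière par morceaux. Elle dépend de la longueur des suites d'observations censurées, et un estimateur par ondelettes l'atteint.

**Key words:** Autoregression; Censored data; Insufficient follow-up; Minimax rate; Nonlinear wavelet estimator; Persistence exponent.

**AMS 2020 Mathematics Subject Classification:** 62G08; 62N01; 62M10; 62C20.

## 1. Introduction

Thresholded wavelet estimators are valued because a few jumps in a curve do not slow them down. Hall and Patil (1995, 1996) established this for independent complete data, and Truong and Patil (2001) for mixing data. Li *et al.* (2008) obtained wavelet regression rates from independent censored responses. Yahia and Benatia (2012) treated censoring and strong mixing together, and obtained the complete-data rate $n^{-2r/(2r+1)}$ for piecewise $r$-smooth regression functions. El Ghouch and Van Keilegom (2008) studied local linear smoothing for data of the same kind.

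The estimator of Yahia and Benatia gives inverse Kaplan–Meier weights to the uncensored lifetimes, as in Koul *et al.* (1981). It requires sufficient follow-up: the right endpoint $\tau_F$ of the lifetime must lie below the right endpoint $\tau_G$ of the censoring time. For independent data a condition of this kind is unavoidable, because mass beyond $\tau_G$ can be moved without changing the law of the observations. Independent data are mixing, so no upper bound on mixing coefficients can replace the condition.

The time series that motivate mixing assumptions have more structure, however. In an autoregression, a value too large to be seen leaves a trace in the values that follow it. We ask how accurately this trace determines the regression function, and when it makes up completely for the missing follow-up.

Let $(X_t,Z_t)$, $t\in\mathbb Z$, be i.i.d. in $[0,1]\times[0,\infty)$, and let
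$$Y_t=\rho Y_{t-1}+Z_t=\sum_{j\ge0}\rho^jZ_{t-j},\qquad 0<\rho<1. \tag{1}$$
The censoring times $C_t>0$ are i.i.d. with distribution function $G$, and independent of the sequence $(X_t,Z_t)$. We take the end of follow-up as the unit of time, so that $C_t\le1$. For $t=1,\dots,n$ we observe
$$X_t,\qquad T_t=Y_t\wedge C_t,\qquad \delta_t=I(Y_t<C_t).$$
The target is $m(x)=E(Y_t\mid X_t=x)$. The coefficient $\rho$, the law $G$ and the law of $(X,Z)$ are unknown, and the shape of the conditional law of $Z$ may change arbitrarily with $x$.

The answer depends on how fast runs of censored observations die out, compared with the memory of the process. Suppose that a run of length $j$ has probability $O(\rho^{aj})$ and that $Z$ has $p>2$ moments, both conditionally on the covariate. Under the assumptions of Section 3, the minimax mean integrated squared error (MISE) has exact order
$$\varepsilon_n^2=\begin{cases}n^{-2r/(2r+1)},&a>2,\\[2pt] (n^{-1}\log n)^{2r/(2r+1)},&a=2,\\[2pt] n^{-2r/\{2r+1+r(2-a)/(p-1)\}},&0<a<2.\end{cases} \tag{2}$$
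Thus serial dependence restores the complete-data rate over this class if and only if $a>2$.

The value 2 has a simple explanation. With $\mu=EY$, the sequence $\rho^{-j}(Y_{t+j}-\mu)$ is a martingale. If $\sigma$ is the wait until the next uncensored observation, then $\rho^{-\sigma}(Y_{t+\sigma}-\mu)$ has finite variance when $a>2$. Under heavy censoring this variable is useless: if $\mu\ge1$, it is always negative. We replace it by a synthetic response that is nearly unbiased for every $a>0$.

Earlier ways of passing the censoring limit use other structure. Van Keilegom and Akritas (1999) and Lewbel and Linton (2002) use location–scale or location models to carry information between covariate values. Zeger and Brookmeyer (1986), Schumacher *et al.* (2017) and Wang and Chan (2018) fit censored autoregressions with parametric innovations. Hu (2002) estimates the slopes of a censored dynamic panel without a parametric error law. In deconvolution, Gassiat *et al.* (2020) showed that Markov dependence can restore identifiability. We know of no earlier minimax result for the problem considered here.

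Several tools are borrowed. The expansion in Lemma 1 is of the kind used for functionals of linear processes by Ho and Hsing (1997), and we combine it with Richardson extrapolation. Stopped martingales of autoregressions are studied by Novikov and Kordzakhia (2008). For constant censoring, the decay rate of run probabilities is the persistence exponent of Aurzada *et al.* (2021) and Hinrichs *et al.* (2020). Lemma 4 is an elementary uniform estimate of that type.

Section 2 constructs the estimator and Section 3 states the results. Section 4 contains the proofs, and the Appendix holds auxiliary lemmas.

## 2. Notations and definition of estimators

Fix an integer $r\ge1$ and numbers
$$p>2,\quad a>0,\quad 0<\rho_0\le\rho_1<1,\quad 0<w\le(1-\rho_1)/16,\quad K\ge1,\quad 0<\kappa<1 .$$
The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on these numbers, and $n$ is assumed large in terms of them. Write $\ell$ for the density of $X$, $\bar G=1-G$ and $\mathcal F_t=\sigma(X_s,Z_s,C_s:s\le t)$. Put
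$$b=\tfrac12\min(a,2),\qquad \zeta=\frac b{8r},\qquad q=\lceil p\rceil-1,\qquad y_*=1-8w,$$
$$g(y)=\Big(1-\frac y{8w}\Big)_+^{q+2},\qquad \beta=Eg'(Y),\qquad \Delta_t=\frac{\delta_tI(T_t\le y_*)}{\bar G(T_t)} .$$
The function $g$ is convex and nonincreasing, and its derivatives of orders $0,\dots,q+1$ are bounded on $[-1,\infty)$. We use the convention $0/0=0$. The waiting times are
$$\sigma_t=\min\{j\ge0:\delta_{t+j}=1\},\qquad \tau_s=1+\sigma_{s+1}.$$

### 2.1. The synthetic response

Let $W_j=\sum_{i=0}^{j-1}\rho^iZ_{-i}$. Define
$$u_j(y)=Eg(\rho^jy+W_j)\quad(j\ge1),\qquad u_0=g/\bar G,\qquad u_j=0\quad(j<0).$$
Let $c_0,\dots,c_q$ solve the Vandermonde system
$$\sum_{l=0}^qc_l\rho^{il}=I(i=1),\qquad i=0,\dots,q. \tag{3}$$
They are smooth functions of $\rho$, and their sum is zero. Put $U_j=\sum_{l=0}^qc_lu_{j+l}$. For a lag $k\ge1$ and a time $t$ with $\delta_{t-1}=1$, the synthetic response is
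$$Y^*_{t,k}=\beta^{-1}\rho^{-k}U_{k-\sigma_t}(T_{t+\sigma_t})-\rho T_{t-1}. \tag{4}$$
Its regression on $X_t$ will be close to $f=m-(1+\rho)\mu$. With $h=f\ell$ we have $\int h=-\rho\mu$, and therefore
$$m=h/\ell-(1+\rho^{-1})\int h. \tag{5}$$

### 2.2. The unknown quantities in the response

Let $n_1=\lfloor n/4\rfloor$, $n_0=\lfloor n/2\rfloor$ and $J=\lceil\log^2n\rceil$. Denote by $\mathrm{av}$, $\mathrm{av}_1$ and $\mathrm{av}_2$ the averages over $s$ in
$$\mathcal S=\{1\le s\le n_1:\delta_s=1\},\quad \mathcal S_1=\{s\in\mathcal S:T_s\le2w\},\quad \mathcal S_2=\{s\in\mathcal S:T_s\ge3w\}.$$
Let $\bar G_n$ be the maximum of $\kappa$ and the Kaplan–Meier estimator of $\bar G$ from the first $n_1$ observations. Define $\hat\Delta_t$ with $\bar G_n$ in place of $\bar G$, and set
$$\hat\beta=\min\Big\{\frac1{n_1}\sum_{s=1}^{n_1}\hat\Delta_sg'(T_s),\ \kappa g'(w)\Big\}.$$
Let $\hat\rho$ be the smallest minimizer over $x\in[\rho_0,\rho_1]$ of $|\hat\Psi(x)|$, where
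$$\hat\Psi(x)=\mathrm{av}_1\{\hat\Delta_{s+1}g(T_{s+1}-xT_s)\}-\mathrm{av}_2\{\hat\Delta_{s+1}g(T_{s+1}-xT_s)\}.$$

For $j\ge1$ put
$$B_{s,j}(y)=\Delta_{s+j}\,g\big(T_{s+j}+\rho^j(y-T_s)\big).$$
Put also $B_{s,0}(0)=1$, and $B_{s,j}(0)=0$ for $j<0$. The average of $B_{s,j}$ estimates $u_j$, but (4) multiplies its error by $\rho^{-k}$. We obtain a smaller error from the differences
$$\xi_{s,j}=B_{s,j}(0)-B_{s+\tau_s,\,j-\tau_s}(0).$$
Let $\hat B$ and $\hat\xi$ be computed with $\hat\rho$ and $\hat\Delta$, and form the polynomials
$$\hat N(z)=\sum_{j=0}^J\mathrm{av}\{\hat\xi_{s,j}\}z^j,\qquad \hat Q(z)=\sum_{j=0}^J\mathrm{av}\{I(\tau_s>j)\}z^j .$$
Let $\hat R$ be the smallest maximizer of $\min_{|z|=R}|\hat Q(z)|$ over $R\in[\hat\rho^{-(b-3\zeta)},\hat\rho^{-(b-2\zeta)}]$. Define
$$\hat d_j=\frac1{2\pi\mathrm i}\oint_{|z|=\hat R}\frac{\hat N(z)}{\hat Q(z)}\frac{dz}{z^{j+1}},\qquad j\ge0,$$
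and, for $1\le j\le J$,
$$\hat v_j(y)=\mathrm{av}\{\hat B_{s,j}(y)-\hat B_{s,j}(0)\},\qquad \hat u_j(y)=\hat v_j(y)+\sum_{i=0}^j\hat d_i .$$
Finally $\hat u_0=g/\bar G_n$, and $\hat u_j=0$ for $j<0$. Substituting these estimators in (3) and (4) defines $\hat c_l$, $\hat U_j$ and $\hat Y^*_{t,k}$. All the unknown quantities have been estimated from the first $n_0$ observations.

### 2.3. The wavelet estimator

Let $\phi_{ij},\psi_{ij}$, $0\le j<2^i$, be the orthonormal wavelets on $[0,1]$ of Cohen *et al.* (1993), with at least $r$ vanishing moments. At level $i$ they are $O(2^{i/2})$, and their supports have length $O(2^{-i})$ and bounded overlap.

Choose $i_0\le i_1$ with $2^{i_0}\asymp\varepsilon_n^{-1/r}$ and $2^{i_1}\asymp\varepsilon_n^{-2}$. For $i_0\le i\le i_1$ put
$$x_i=n2^{-i},\qquad L_i=x_i^{1/(2p-2b)},\qquad e_i=L_i^{1-p}(\log n)^{I(a=2)/2},\qquad \lambda_i=2^{-i/2}e_i\log^2n .$$
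The lag $k_i$ is the smallest positive integer with $\hat\rho^{-k_i}\ge L_i$. It is $O(\log n)$, so $k_i\le J-q$.

Let $s_0<s_1<\cdots$ be the uncensored times from $n_0$ onwards. Put $t_\nu=s_{\nu-1}+1$ and $M=\lfloor\kappa^2n/8\rfloor$. Define
$$\hat\theta_j=\frac1M\sum_{\nu=1}^M\hat Y^*_{t_\nu,k_{i_0}}\phi_{i_0j}(X_{t_\nu}),\qquad \hat\theta_{ij}=\frac1M\sum_{\nu=1}^M\hat Y^*_{t_\nu,k_i}\psi_{ij}(X_{t_\nu}),$$
$$\hat h=\sum_j\hat\theta_j\phi_{i_0j}+\sum_{i=i_0}^{i_1}\sum_j\hat\theta_{ij}I(|\hat\theta_{ij}|>\lambda_i)\psi_{ij}.$$
Define $\hat\ell$ in the same way, with every response replaced by 1. Following (5), $\hat m$ is the function
$$\frac{\hat h}{\max(\hat\ell,\kappa)}-(1+\hat\rho^{-1})\int\hat h$$
truncated to $[0,K]$. If $s_M>n$, or if one of the averages is empty, we set $\hat m=0$.

## 3. Assumptions and main results

Let $\mathcal P$ be the class of models described in the Introduction that satisfy the following conditions.

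**A.1** $\rho\in[\rho_0,\rho_1]$, and $E(Z^p\mid X=x)\le K$ for all $x$.

**A.2** $\ell\ge\kappa$. The interval $[0,1]$ can be cut into at most $K$ intervals inside each of which $m$ and $\ell$ are $r$ times continuously differentiable, with derivatives of orders $0,\dots,r$ bounded by $K$.

**A.3** Each of the events $\{C>y_*\}$, $\{Y\le w\}$, $\{4w\le Y\le1-9w\}$ and $\{Y\ge1\}$ has probability at least $\kappa$.

**A.4** For the recursion (1) started at any $Y_0=y\in[0,1]$,
$$P_y(\delta_1=\cdots=\delta_j=0\mid X_1=x)\le K\rho^{aj},\qquad j\ge1,\quad x\in[0,1].$$

Both the upper and the lower bound are governed by
$$S_k=\sum_{l=0}^k\rho^{(a-2)l}.$$

**Proposition 1.** *Under (A.1)–(A.4), for $k\ge1$ and on the event $\{\delta_{t-1}=1\}$,*
$$|Y^*_{t,k}|\lesssim\rho^{-k},\qquad E(Y^{*2}_{t,k}\mid\mathcal F_{t-1},X_t)\lesssim S_k,$$
$$\big|E(Y^*_{t,k}\mid\mathcal F_{t-1},X_t)-f(X_t)\big|\lesssim\rho^{k(p-1)}.$$

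**Theorem 1.** *With $\varepsilon_n$ given by (2), the estimator of Section 2 satisfies*
$$\sup_{\mathcal P}E\int_0^1(\hat m-m)^2\lesssim\varepsilon_n^2 .$$

**Theorem 2.** *Let $K$ be large enough and $\kappa$ small enough, in terms of $r,p,a,\rho_0,\rho_1,w$. Then*
$$\inf_{\tilde m}\sup_{\mathcal P}E\int_0^1(\tilde m-m)^2\gtrsim\varepsilon_n^2,$$
*where the infimum is over all estimators. The bound already holds for $C\equiv1$, uniform $X$ and $m$ without jumps, and even for estimators that are given $\rho$ and the marginal law of $Z$.*

**Corollary 1.** *Assume (A.1)–(A.3), but not (A.4), and suppose that $Z\le K$. For every $\epsilon>0$, a suitable tuning of $\hat m$ has MISE at most $c_\epsilon n^{-2r/(2r+1)+\epsilon}$, uniformly over these models.*

**Remark 1.** A given model with $EZ<\infty$ satisfies (A.3), for some $w$ and $\kappa$, as soon as $\tau_G=1<\tau_F$ and zero belongs to the support of $Z$. Indeed the support of $Y$ then contains zero and all points $\rho^jz$ with $z$ in the support of $Z$. Condition (A.4) only measures the severity of censoring: by Lemma 9, it holds with some $a>0$ whenever (A.1) and (A.3) do.

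**Remark 2.** The complete-data rate is compatible with total censoring on an interval. Let $C\equiv1$, let $X$ be uniform, and let $Z$ be $I(X\le x_0)$ plus an independent uniform variable on $[0,(1-\rho)/2]$. Every observation with $X_t\le x_0$ is censored. A run of length $j$ from $Y_0\le1$ requires $\sum_{i\le j}Z_i\ge(1-\rho)j-1$. The probability in (A.4) is therefore at most $2^jx_0^{(1-\rho)j/2-2}$, and (A.4) holds with $a>2$ when $x_0$ is small and $K$ is large.

**Remark 3.** The results concern the model (1) with i.i.d. covariates and censoring times. The tuning of $\hat m$ uses the constants of the class, including $r$, $p$ and $a$, but not the positions of the jumps. Theorem 2 is a worst-case statement and does not exclude faster rates for particular laws.

## 4. Proofs

By (A.1), $EY^p\lesssim1$. By (A.3), $\bar G(y_*)\ge\kappa$ and $\beta\le\kappa g'(w)<0$. We repeatedly use
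$$E\big\{\Delta_t\mid(X_s,Z_s)_{s\in\mathbb Z},\,(C_s)_{s\ne t}\big\}=I(Y_t\le y_*). \tag{6}$$

### 4.1. The synthetic response

**Lemma 1.** *For $k\ge1$ and $y\ge0$,*
$$|U_k(y)-\beta\rho^k(y-\mu)|\lesssim\rho^{kp}(1+y)^p .$$

*Proof.* Fix $j\ge1$. Put $t=\rho^j$, $\alpha_i=Eg^{(i)}(W_j)$, $\beta_i=Eg^{(i)}(Y)$ and $\mu_l=EY^l$. For $0\le i\le q$, the remainder in the Taylor expansion of $g^{(i)}$ to order $q-i$, with increment $z\ge0$, is $O(z^{q-i}\wedge z^{q+1-i})$. This is $O(z^{p-i})$, because $q<p\le q+1$. Since $Y_0=W_j+tY_{-j}$ with independent summands,
$$u_j(y)=\sum_{s=0}^q\frac{\alpha_s(ty)^s}{s!}+O(t^py^p),\qquad \beta_i=\sum_{l=0}^{q-i}\frac{\alpha_{i+l}t^l\mu_l}{l!}+O(t^{p-i}).$$
Define the Appell polynomials $A_0,\dots,A_q$ recursively by $y^s=\sum_{i\le s}\binom si\mu_{s-i}A_i(y)$. Then $A_0=1$, $A_1(y)=y-\mu$ and $|A_i(y)|\lesssim(1+y)^i$. Multiply the second expansion by $t^iA_i(y)/i!$, sum over $i$, and compare with the first. This gives
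$$u_j(y)=\sum_{i=0}^q\frac{\beta_i\rho^{ij}A_i(y)}{i!}+O\big(\rho^{jp}(1+y)^p\big).$$
Take $j=k+l$ and sum with the weights $c_l$. By (3), only the term $i=1$ remains. □

*Proof of Proposition 1.* For $j\ge1$ and $y\le1$ we have $|u_j(y)-Eg(Y)|\lesssim\rho^j$. As $\sum c_l=0$, it follows that
$$\sup_{[0,1]}|U_j|\lesssim\rho^j\quad(j\ge-q),\qquad U_j=0\quad(j<-q). \tag{7}$$
Write $\sigma=\sigma_t$. Then $|Y^*_{t,k}|\lesssim\rho^{-(\sigma\wedge k)}$. On $\{\delta_{t-1}=1\}$ we have $Y_{t-1}<1$, so (A.4) gives
$$P(\sigma\ge l\mid\mathcal F_{t-1},X_t)\le K\rho^{al},\qquad l\ge0. \tag{8}$$
The first two assertions follow.

For $j\ge1$,
$$u_{j-\sigma}(T_{t+\sigma})=E\big\{\Delta_{t+j}g(Y_{t+j})\mid\mathcal F_{t+(\sigma\wedge j)}\big\}.$$
For $\sigma<j$ this follows from (1) and (6). For $\sigma=j$ it is the definition of $u_0$, and for $\sigma>j$ both sides vanish. Hence the left side has conditional mean $u_j(Y_t)$ given $(\mathcal F_{t-1},X_t,Z_t)$. By Lemma 1 and $Y_t\le1+Z_t$,
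$$E(Y^*_{t,k}\mid\mathcal F_{t-1},X_t,Z_t)=\frac{U_k(Y_t)}{\beta\rho^k}-\rho Y_{t-1}=Z_t-\mu+O\big(\rho^{k(p-1)}(1+Z_t)^p\big).$$
It remains to use (A.1) and $E(Z\mid X)-\mu=f(X)$. □

### 4.2. The upper bound

**Lemma 2.** *Let $\Omega_0$ be the event that $\mathcal S_1$, $\mathcal S_2$ and $\{1\le s\le n_1:T_s\ge y_*\}$ each have at least $\kappa^2n_1/2$ elements. Put*
$$\eta_0=\sup_{[0,y_*]}|\bar G_n-\bar G|+|\hat\beta-\beta|+|\hat\rho-\rho| .$$
*Then $P(\Omega_0^c)+P(s_M>n)+E\{\eta_0^2I(\Omega_0)\}\lesssim1/n$.*

*Proof.* Each of the three counts dominates a sum $\sum_sI(C_s>y_*)F(Y_s)$, where $0\le F\le1$ is $w^{-1}$-Lipschitz and equals one on the corresponding event for $Y$ in (A.3). The summands have mean at least $\kappa^2$. Lemma 7(i) and Chebyshev's inequality bound $P(\Omega_0^c)$. The same argument on $[n_0,n]$ bounds $P(s_M>n)$.

Given the lifetimes, the $C_s$ are i.i.d. and are censored at the fixed times $Y_s$. Let $\Lambda$ be the cumulative hazard of $G$, and let $\mathcal Y(t)=\#\{s\le n_1:T_s\ge t\}$. By the martingale representation of Gill (1980), the Kaplan–Meier estimator $\tilde G$ of $\bar G$ satisfies, for $t\le y_*$ with $\mathcal Y(t)>0$,
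$$\frac{\tilde G(t)}{\bar G(t)}-1=-\int_0^t\frac{\tilde G(u-)}{\bar G(u)\mathcal Y(u)}\,d\mathcal M(u).$$
Here $\mathcal M$ is a martingale with $d\langle\mathcal M\rangle\le\mathcal Y\,d\Lambda$. On $\Omega_0$ we may insert the predictable factor $I(\mathcal Y(u)\ge\kappa^2n_1/2)$ in the integral. Doob's inequality and $\Lambda(y_*)\le1/\kappa$ give the bound for $\bar G_n$. The bound for $\hat\beta$ then follows from (6) and Lemma 7(i).

Now put $F(v)=Eg(Z+v)$. If $\delta_s=1$ and $x\le\rho_1$, then $g(Y_{s+1}-xY_s)$ vanishes for $Y_{s+1}>y_*$, because $\rho_1+8w\le y_*$. By (6), the conditional mean of $\Delta_{s+1}g(T_{s+1}-xT_s)$ given $\mathcal F_s$ is thus $F((\rho-x)Y_s)$. Let
$$\Psi(x)=\mathrm{av}_1F((\rho-x)Y_s)-\mathrm{av}_2F((\rho-x)Y_s).$$
The function $F$ is nonincreasing. Since $P(Z\le w)\ge\kappa$, it satisfies $F'(v)\le\kappa g'(4w)<0$ for $v\le3w$. Comparison with the values $Y_s=2w$ and $Y_s=3w$ gives $|\Psi(x)|\gtrsim|x-\rho|$. Also $\Psi(\rho)=0$, so
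$$|\hat\rho-\rho|\lesssim|\Psi(\hat\rho)|\le2\sup|\hat\Psi-\Psi| .$$
Replacing $\hat\Delta$ by $\Delta$ changes $\hat\Psi$ by $O(\sup_{[0,y_*]}|\bar G_n-\bar G|)$. Let $V(x)$ be the difference from $\Psi(x)$ that remains. By Lemma 7(ii), $V(x)$ and $V'(x)$ have second moments $O(1/n)$ on $\Omega_0$. The inequality $\sup V^2\le2V(\rho_0)^2+2\int_{\rho_0}^{\rho_1}V'^2$ completes the proof. □

The next lemma shows that the error in $\hat U_j$ decreases geometrically with $j$.

**Lemma 3.** *Put $b'=b-4\zeta>0$. There are an event $\Omega$ and a variable $\eta\ge\eta_0$, both $\mathcal F_{n_0}$-measurable, with*
$$P(\Omega^c)\lesssim J^2/n,\qquad E\{\eta^2I(\Omega)\}\lesssim1/n,$$
*such that on $\Omega$ we have $\eta\le1/J$ and*
$$\sup_{[0,1]}|\hat U_j-U_j|\lesssim\eta\rho^{b'j},\qquad -q\le j\le J-q .$$

*Proof.* *Step 1: a renewal identity.* Put $d_j=u_j(0)-u_{j-1}(0)$, and $v_j=u_j-u_j(0)$ for $j\ge1$. Then $d_j=O(\rho^j)$ and $\sup_{[0,1]}|v_j|=O(\rho^j)$.

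Let $\delta_s=1$. As in Lemma 2, (6) gives $E\{B_{s,j}(y)\mid\mathcal F_s\}=u_j(y)$ for $j\ge1$ and $y\in[0,1]$. For $y=0$ this holds for every integer $j$, because $u_0(0)=1$. Applying it also at the stopping time $s+\tau_s$, we get
$$E(\xi_{s,j}\mid\mathcal F_s)=E\{u_j(0)-u_{j-\tau_s}(0)\mid\mathcal F_s\}=\sum_{i=0}^jP(\tau_s>i\mid\mathcal F_s)\,d_{j-i}.$$
Let $N$, $Q$ and $D$ be the power series with coefficients
$$N_j=\mathrm{av}\,E(\xi_{s,j}\mid\mathcal F_s),\qquad Q_j=\mathrm{av}\,P(\tau_s>j\mid\mathcal F_s),\qquad d_j .$$
We have shown that $N=DQ$. The constant terms of $N,Q,\hat N,\hat Q$ all equal one.

*Step 2: the coefficients.* Let $j\ge1$ and $\Gamma_{s,j}=\rho^{j-\tau_s}I(\tau_s\le j)$. If $\tau_s>j$, both terms of $\xi_{s,j}$ vanish. If $\tau_s<j$, they have the same factor $\Delta_{s+j}$, and the arguments of $g$ differ by at most $\rho^{j-\tau_s}$. If $\tau_s=j$, both are bounded. Hence $|\xi_{s,j}|\lesssim\Gamma_{s,j}$.

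By (A.4), on $\{\delta_s=1\}$ each of the variables
$$I(\tau_s>j),\qquad \Gamma_{s,j},\qquad \xi_{s,j},\qquad B'_{s,j}(y)$$
has conditional second moment $O(j\rho^{2bj})$ given $\mathcal F_s$. Each is $\mathcal F_{s+j}$-measurable. By Lemma 7(ii), its average differs from the average of its conditional means by a variable whose $L^2$ norm on $\Omega_0$ is $O(j\rho^{bj}n^{-1/2})$.

Let $\Omega_1=\Omega_0\cap\{\eta_0\le1/J\}$. On this event $|\hat\rho^i-\rho^i|\lesssim|i|\eta_0\rho^i$ for $|i|\le J$. Therefore, for $j\le J$,
$$|\hat\xi_{s,j}-\xi_{s,j}|\lesssim j\eta_0\Gamma_{s,j},\qquad |\hat B'_{s,j}(y)-B'_{s,j}(y)|\lesssim j\eta_0\rho^j .$$
Write $\hat N_j,\hat Q_j$ for the coefficients of $\hat N,\hat Q$, and put
$$\mathcal E_j=|\hat N_j-N_j|+|\hat Q_j-Q_j|+\sup_{[0,1]}|\hat v_j-v_j| .$$
The last term is at most $\int_0^1|\hat v_j'-v_j'|$. Using Lemma 2 and $j\eta_0\le1$, we obtain $E\{\mathcal E_j^2I(\Omega_1)\}\lesssim j^3\rho^{2bj}/n$. Set
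$$R_*=\rho^{-(b-\zeta)},\qquad \eta=\eta_0+n^{-1/2}+\sum_{j=1}^JR_*^j\mathcal E_j,\qquad \Omega=\Omega_1\cap\{\eta\le1/J\}.$$
Minkowski's inequality gives $E\{\eta^2I(\Omega_1)\}\lesssim1/n$. Markov's inequality then gives the bound on $P(\Omega^c)$.

*Step 3: division.* Work on $\Omega$. On the disc $|z|\le R_*$, the series $N$, $Q$ and $D$ are uniformly bounded, and their tails beyond degree $J$ are $O(n^{-1/2})$. So $|\hat N-N|+|\hat Q-Q|\lesssim\eta$ there.

The interval from which $\hat R$ is chosen lies in $[\rho^{-b'},R_*)$, and its length is bounded below. By Lemma 8, applied to $z\mapsto Q(R_*z)$, it contains the radius of a circle on which $|Q|\gtrsim1$. Since $\eta\le1/J$, also $|\hat Q|\gtrsim1$ on that circle, and hence on $|z|=\hat R$. On the latter circle,
$$\Big|\frac{\hat N}{\hat Q}-D\Big|=\frac{|\hat N-N-D(\hat Q-Q)|}{|\hat Q|}\lesssim\eta .$$
Cauchy's formula gives $|\hat d_j-d_j|\lesssim\eta\rho^{b'j}$. The same bound holds for $\hat v_j-v_j$, by the definition of $\eta$.

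For $j\ge1$, the identity $\sum c_l=0$ yields
$$U_j=\sum_{l=0}^qc_l\Big(v_{j+l}+\sum_{j<i\le j+l}d_i\Big),$$
and likewise with hats. Since $|\hat c_l-c_l|\lesssim\eta$, the assertion follows for $j\ge1$. For $-q\le j\le0$, only $\hat u_0,\dots,\hat u_q$ occur, and each has error $O(\eta)$. □

*Proof of Theorem 1.* The loss is at most $K^2$, so events of probability $O(J^2/n)=o(\varepsilon_n^2)$ can be discarded. We may therefore work on $\Omega$, and use the first $M$ responses of the infinite sequence whether or not $s_M\le n$.

Condition on $\mathcal F_{n_0}$, which fixes the preliminary estimators and the lags. The $\nu$th summand of each empirical coefficient is $\mathcal F_{s_\nu}$-measurable, because $s_\nu=t_\nu+\sigma_{t_\nu}$. Given $\mathcal F_{s_{\nu-1}}$, the covariate $X_{t_\nu}$ has density $\ell$, and Proposition 1 applies. On $\Omega$ we have $\rho^{-k_i}\asymp L_i$. The definitions then give
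$$\rho^{k_i(p-1)}\lesssim e_i,\qquad S_{k_i}\lesssim x_ie_i^2,\qquad L_i\le x_ie_i,\qquad e_{i_0}\asymp\varepsilon_n . \tag{9}$$

Let $\theta_j,\theta_{ij}$ be the coefficients of $h$. Let $\tilde\theta_j,\tilde\theta_{ij}$ be the empirical coefficients formed with $Y^*$ in place of $\hat Y^*$.

*The coefficients $\tilde\theta$.* At level $i$, each summand has conditional bias $O(2^{-i/2}e_i)$, conditional variance $O(x_ie_i^2)$ and absolute value $O(2^{i/2}L_i)$. Orthogonality of martingale differences gives
$$\sum_jE\{(\tilde\theta_j-\theta_j)^2I(\Omega)\}\lesssim\varepsilon_n^2. \tag{10}$$
By Lemma 10 and (9), the conditional probability that $|\tilde\theta_{ij}-\theta_{ij}|>\lambda_i/2$ is at most $2\exp(-c\log^2n)$, for some $c>0$. There are $O(n)$ coefficients, so we may assume that $|\tilde\theta_{ij}-\theta_{ij}|\le\lambda_i/2$ for all of them.

*The effect of the preliminary estimators.* By (7) and Lemma 3, for $k\le J-q$,
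$$|\hat Y^*_{t,k}-Y^*_{t,k}|\lesssim\eta k\rho^{-(1-b')k}\rho^{-b'\sigma_t}.$$
Since $2b'<a$, (8) shows that the last factor has a bounded conditional second moment. Separating conditional means from martingale differences, and using $2^i\lesssim n$, we get
$$E\{(\hat\theta_{ij}-\tilde\theta_{ij})^2\mid\mathcal F_{n_0}\}\lesssim2^{-i}\eta^2k_i^2L_i^{2-2b'}.$$
The same bound holds for $\hat\theta_j-\tilde\theta_j$, with $i=i_0$. Let $\Pi$ be the sum of all these squared differences. As $n=2^{i_0}L_{i_0}^{2p-2b}$,
$$E\{\Pi I(\Omega)\}\lesssim\frac{\log^3n}nL_{i_0}^{2-2b+8\zeta}\lesssim\varepsilon_n^2\,\varepsilon_n^{\{1-b/(p-1)\}/r}\log^4n=o(\varepsilon_n^2). \tag{11}$$
The last step uses $b\le1<p-1$.

*Thresholding.* If $|\tilde\theta-\theta|\le\lambda/2$, then considering the two values of the indicator shows that
$$|\hat\theta I(|\hat\theta|>\lambda)-\theta|\le2\min(|\theta|,\lambda)+2|\hat\theta-\tilde\theta| .$$
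Hence
$$\int(\hat h-h)^2\lesssim\sum_j(\tilde\theta_j-\theta_j)^2+\Pi+\sum_{i=i_0}^{i_1}\sum_j\min(\theta_{ij}^2,\lambda_i^2)+\sum_{i>i_1}\sum_j\theta_{ij}^2 .$$
By (A.2) and the vanishing moments, $|\theta_{ij}|\lesssim2^{-i(r+1/2)}$ unless the support of $\psi_{ij}$ contains a break point. These regular coefficients contribute $O(2^{-2ri_0})=O(\varepsilon_n^2)$ to the last two sums.

There are $O(1)$ other coefficients per level, each of size $O(2^{-i/2})$. The sequence $\lambda_i^2=n^{-1}x_ie_i^2\log^4n$ is nonincreasing in $i$. So these coefficients contribute
$$O\big(2^{-i_0}\varepsilon_n^2\log^5n+2^{-i_1}\big)=O(\varepsilon_n^2).$$
With (10) and (11), the risk of $\hat h$ outside the discarded events is $O(\varepsilon_n^2)$. The same argument applies to $\hat\ell$, with no bias and with $\Pi=0$. Finally, (5) gives
$$\int(\hat m-m)^2\lesssim\int(\hat h-h)^2+\int(\hat\ell-\ell)^2+(\hat\rho-\rho)^2,$$
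and the theorem follows. □

*Proof of Corollary 1.* After enlarging $K$, (A.1) holds for any given $p$. By Lemma 9, (A.4) holds for some $a>0$. The exponent in (2) tends to $2r/(2r+1)$ as $p\to\infty$. □

### 4.3. The lower bound

We hide rare large innovations among the long censored runs that ordinary innovations produce. Fix $\rho\in[\rho_0,\rho_1]$, put $\gamma=\rho^a$, and let $C\equiv1$.

Let $E_1,E_2,\dots$ be i.i.d. exponential with rate $\vartheta$. Put $V_0=0$ and $V_j=\rho V_{j-1}+E_j$. Define
$$P_j(y)=P(\rho^iy+V_i\ge1\text{ for }1\le i\le j),\qquad \mathcal A_j=\{V_1\ge1,\dots,V_j\ge1\},$$
and write $P_j=P_j(0)=P(\mathcal A_j)$. Note that
$$Ee^{\vartheta\rho V_l}=\prod_{i=1}^l(1-\rho^i)^{-1}\lesssim1. \tag{12}$$

**Lemma 4.** *For each $\gamma_0=\rho^{a_0}\in[\gamma/2,\gamma]$ there is a rate $\vartheta\asymp1$ such that, with $B=\{e^\vartheta/(1-\rho)\}^{1/(1-\rho)}$,*
$$\gamma_0^j/B\le P_j\le\gamma_0^j,\qquad E(e^{\vartheta\rho V_j}\mid\mathcal A_j)\le B,\qquad j\ge0. \tag{13}$$
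*There is also a function $H(y)\asymp(1+y)^{a_0}$ on $[0,\infty)$ such that*
$$E\{H(\rho y+E_1)I(\rho y+E_1\ge1)\}\le\gamma_0H(y).$$

*Proof.* First let $\vartheta>0$ be arbitrary. Monotonicity in $y$ and the formula
$$P_j(y)=\int_{1\vee\rho y}^\infty\vartheta e^{-\vartheta(v-\rho y)}P_{j-1}(v)\,dv$$
give
$$P_j\le P_j(y)\le e^{\vartheta\rho y}P_j. \tag{14}$$
Let $\nu_j$ be the conditional expectation in (13). By Jensen's inequality,
$$P_j\nu_j\le E\{e^{\vartheta\rho V_j}I(\mathcal A_{j-1})\}\le(1-\rho)^{-1}P_{j-1}\nu_{j-1}^\rho .$$
As $P_j\ge e^{-\vartheta}P_{j-1}$ and $\nu_0=1$, induction gives $\nu_j\le B$. The Markov property and (14) now yield
$$P_jP_l\le P_{j+l}\le BP_jP_l .$$
By Fekete's lemma, $\gamma(\vartheta)=\lim P_j^{1/j}$ exists and $P_j\le\gamma(\vartheta)^j\le BP_j$. The convergence is thus locally uniform in $\vartheta$, and $\gamma(\cdot)$ is continuous.

The event $\mathcal A_j$ implies $\sum_{i\le j}E_i\ge(1-\rho)j$. With Chernoff's bound, this gives
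$$e^{-\vartheta}\le\gamma(\vartheta)\le2e^{-\vartheta(1-\rho)/2}.$$
Hence $\gamma(\vartheta)=\gamma_0$ for some $\vartheta\asymp1$, which proves (13).

Put $H(y)=\liminf_j\gamma_0^{-j}P_j(y)$. Fatou's lemma gives the last inequality of the statement. By (12) and (14), for $j\ge l$,
$$P_j(y)\le EP_{j-l}(\rho^ly+V_l)\lesssim\gamma_0^{j-l}\qquad\text{if }\rho^ly\le1 .$$
If $\rho^ly\ge1$ or $l=0$, then $P_j(y)\ge P_{j-l}\ge\gamma_0^{j-l}/B$. These two bounds give $H(y)\asymp(1+y)^{a_0}$. □

We now construct the hypotheses. Let $\epsilon=c_*\varepsilon_n$, where the constant $c_*\in(0,1)$ will be chosen last. Implied constants below do not depend on $c_*$. Let $k$ be the largest integer with $\rho^{-k(p-1)}\le1/\epsilon$. Then $k\asymp\log n$ and, since $p>2$,
$$\epsilon\rho^{-k}\le\epsilon^{(p-2)/(p-1)}=o(1/k). \tag{15}$$
Apply Lemma 4 with $\gamma_0=\gamma(1-1/k)$, so that $\gamma_0^l\asymp\gamma^l$ for $l\le k$. Choose a constant $A\ge1$ with $Be^{-\vartheta A}\le1/2$.

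Let $\chi\ne0$ be a smooth function with compact support in $(0,1)$, with $\int\chi=0$ and $|\chi|\le1/2$. For $M_0=\lfloor\epsilon^{-1/r}\rfloor$ and $\omega\in\{-1,1\}^{M_0}$, put
$$\chi_\omega(x)=\sum_{j=0}^{M_0-1}\omega_j\chi(M_0x-j).$$
Under hypothesis $\omega$, the covariate $X_t$ is uniform and $Z_t=E_t+\Theta_t$, where $E_t$ is independent of $(X_t,\Theta_t)$. The shock $\Theta_t$ satisfies
$$P_\omega(\Theta_t=A\rho^{-l}\mid X_t=x)=\pi_l\{1+\chi_\omega(x)\},\qquad \pi_l=\frac{\epsilon\gamma^l\rho^{-l}}{S_k},\qquad 0\le l\le k,$$
and equals zero otherwise. We have
$$\sum_l\pi_l\rho^{-l}=\epsilon,\qquad \sum_l\pi_l\lesssim\epsilon S_k^{-1/2}, \tag{16}$$
where the second bound follows from the Cauchy–Schwarz inequality. The marginal law of $Z$ does not depend on $\omega$, and the regression function is
$$m_\omega=\mu+A\epsilon\chi_\omega. \tag{17}$$

**Lemma 5.** *Let $\tau=\min\{j\ge1:Y_j<1\}$. Under every hypothesis, for all $y\ge0$ and $j\ge0$,*
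$$P_y(\tau>j\mid X_1,X_2,\dots)\lesssim(1+y)^{a_0}\gamma^j. \tag{18}$$
*If $K$ is large and $\kappa$ is small, all the hypotheses belong to $\mathcal P$ for large $n$.*

*Proof.* By Lemma 4, $EH(\rho y+E_1+A\rho^{-l})\lesssim\gamma^{-l}H(y)$ for $l\le k$. Therefore
$$E\{H(\rho y+Z)I(\rho y+Z\ge1)\mid X\}\le\Big\{\gamma_0+O\Big(\sum_l\pi_l\gamma^{-l}\Big)\Big\}H(y).$$
The sum is $O(\epsilon\rho^{-k})$, so by (15) the right side is at most $\gamma H(y)$. Iteration gives (18), and hence (A.4).

By (16), $E(\Theta^p\mid X)\le2A^p\epsilon\rho^{-k(p-1)}\le2A^p$, which gives (A.1). Condition (A.2) follows from (17) and $\epsilon M_0^r\le1$.

The contribution of the shocks to $Y$ has mean $O(\epsilon)$. The remaining part is $\vartheta^{-1}$ times a variable with a fixed law and support $[0,\infty)$. Since $\vartheta\asymp1$, (A.3) follows. □

**Lemma 6.** *If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the sample is at most $o(1)+O\{n\epsilon^2/(M_0S_k)\}$.*

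*Proof.* Reveal $Y_0$, whose law does not depend on $\omega$, and continue observing until $n$ uncensored values have appeared. This can only increase the divergence. The data then consist of $Y_0$ and $n$ excursions. Given the past, an excursion $(\tau,X_1,\dots,X_\tau,Y_\tau)$ started at $y$ has density
$$\mathcal L_\omega(j,x_1,\dots,x_j,v)=\sum_{z_1,\dots,z_j}\Phi_y(z_1,\dots,z_j;v)\prod_{i=1}^jP_\omega(\Theta=z_i\mid X=x_i).$$
Here $\Phi_y$ is the density of $Y_j$ at $v<1$ on the event $\{Y_1,\dots,Y_{j-1}\ge1\}$, given the shocks. It does not depend on $\omega$.

We claim that, whatever the other shocks are,
$$\Phi_y\big|_{z_i=A\rho^{-l}}\lesssim\gamma^{-l}I(j>i+l)\,\Phi_y\big|_{z_i=0}. \tag{19}$$
The shock forces $Y_i,\dots,Y_{i+l}\ge1$, which accounts for the indicator. Suppose that $j>i+l$. Given $Y_{i-1}$ and the other shocks, we can write
$$Y_{i+t}=o_t+\rho^tz_i+V_{t+1},\qquad 0\le t\le l,$$
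with constants $o_t\ge0$ and a copy of the chain $V$.

With the shock, the density of $Y_{i+l}$ at $o_l+x$ vanishes for $x<A$. By (12), it is $O(e^{-\vartheta x})$ for $x\ge A$. Without the shock, the density at the same point $x\ge A$, on the event $\{Y_i,\dots,Y_{i+l}\ge1\}$, is at least
$$\vartheta e^{-\vartheta x}P(\mathcal A_l,\ \rho V_l\le A)\ge\vartheta e^{-\vartheta x}P_l(1-Be^{-\vartheta A})\gtrsim\gamma^le^{-\vartheta x},$$
by (13). The transitions before time $i$ and after time $i+l$ are the same in both cases. This proves (19).

Let $\mathcal I$ be the interval of length $1/M_0$ on which the two hypotheses differ. Pass from $\mathcal L_\omega$ to $\mathcal L_{\omega'}$ by changing the law of one shock at a time. The probability of a zero shock is always at least $1/2$. By (19), the $i$th change multiplies or divides the density by at most
$$1+O(1)\,I(x_i\in\mathcal I)\sum_{l=0}^k\pi_l\{1+\gamma^{-l}I(l<j-i)\}.$$
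Using (16), we obtain $|\log(\mathcal L_\omega/\mathcal L_{\omega'})|\lesssim\mathcal D$, where
$$\mathcal D=\epsilon\sum_{i\ge1}I(\tau\ge i,\ X_i\in\mathcal I)\Big\{S_k^{-1/2}+S_k^{-1}\rho^{-((\tau-i)\wedge k)}\Big\}.$$
For positive $s$ and $t$ we have $|s-t|\le(s+t)|\log(s/t)|$. So the divergence for one excursion is at most
$$\int(\mathcal L_\omega-\mathcal L_{\omega'})\log\frac{\mathcal L_\omega}{\mathcal L_{\omega'}}\lesssim E_\omega\mathcal D^2+E_{\omega'}\mathcal D^2 .$$

Every excursion after the first starts at some $y<1$. By (18), the $i$th term of $\mathcal D$ then has second moment at most a constant times
$$\frac{\epsilon^2}{M_0}\Big(\frac{\gamma^i}{S_k}+\frac1{S_k^2}\sum_{l=0}^k\rho^{-2l}\gamma^{i+l}\Big)=\frac{2\epsilon^2\gamma^i}{M_0S_k}.$$
Minkowski's inequality gives $E\mathcal D^2\lesssim\epsilon^2/(M_0S_k)$ under both hypotheses.

For the first excursion, use $\mathcal D\lesssim\epsilon\rho^{-k}\tau$. By (18), $E\tau^2\lesssim E\log^2(2+Y_0)\lesssim1$. So this excursion contributes $o(1)$, by (15). The chain rule for divergences completes the proof. □

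*Proof of Theorem 2.* According as $a>2$, $a=2$ or $a<2$, the sum $S_k$ has order
$$1,\qquad \log n,\qquad\text{or}\qquad \epsilon^{-(2-a)/(p-1)}.$$
In each case (2) gives $n\epsilon^2/(M_0S_k)\lesssim c_*^2$. Choose $c_*$ so small that the divergence in Lemma 6 is at most one for large $n$.

Given an estimator $\tilde m$, let $\tilde\omega$ minimize $\int(\tilde m-m_{\tilde\omega})^2$. By the triangle inequality and (17),
$$\int(\tilde m-m_\omega)^2\ge\frac14\int(m_{\tilde\omega}-m_\omega)^2\gtrsim\frac{\epsilon^2}{M_0}\,\#\{j:\tilde\omega_j\ne\omega_j\}.$$
Lemmas 5 and 11 give a maximal risk of order at least $\epsilon^2$. All the hypotheses share $\rho$, $\ell$, $G$ and the marginal law of $Z$, which proves the last assertion. □

## Appendix A

**Lemma 7.**

(i) *Assume (A.1). Let $V_s$ be a fixed bounded function of $(Y_s,C_s)$, with $E(V_s\mid Y_s)=F(Y_s)$ for a Lipschitz function $F$. Then $\mathrm{Var}(\sum_{s=1}^nV_s)=O(n)$, where the constant also depends on the bound and on the Lipschitz constant.*

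(ii) *Let $j\ge1$, and let $V_s$ be $\mathcal F_{s+j}$-measurable with $EV_s^2\le v$. Then*
$$E\Big[\sum_{s=1}^n\{V_s-E(V_s\mid\mathcal F_s)\}\Big]^2\le2jnv .$$

*Proof.* (i) Run two copies of (1) with the same future innovations. This gives $|E(V_j\mid\mathcal F_0)-EV_j|\lesssim\rho^j(Y_0+\mu)$ for $j\ge1$, so the covariances are summable.

(ii) Terms whose indices differ by at least $j$ are orthogonal. □

**Lemma 8.** *For each $c\in(0,1)$ there is $c'>0$ with the following property. If $F$ is analytic on the unit disc, $F(0)=1$ and $|F|\le1/c$, then every subinterval of $[0,1)$ of length at least $c$ contains an $R$ with $\min_{|z|=R}|F(z)|\ge c'$.*

*Proof.* Otherwise take a sequence of counterexamples with $c'\to0$. By Montel's theorem, along a subsequence the functions converge locally uniformly to some $F$ with $F(0)=1$, and the endpoints of the intervals converge. The zeros of $F$ are isolated. So some interior point of the limiting interval is the radius of a circle on which $F$ has no zero. Uniform convergence on that circle gives a contradiction. □

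**Lemma 9.** *Conditions (A.1) and (A.3) imply (A.4), with a positive exponent and a multiplicative constant that depend only on the constants in those two conditions.*

*Proof.* Choose $c>0$ with $c\mu\le\kappa^2/2$ throughout the class, and put $H(y)=1+cy$. Choose $l$ with $\rho_1^l\le\min(1/4,cw/8)$. If $y\le8/c$, then
$$P_y(\delta_l=1)\ge P(W_l\le w)P(C>y_*)\ge\kappa^2 .$$
Hence, for all $y\ge0$,
$$E_y\{H(Y_l)I(\delta_l=0)\}\le1-\kappa^2I(y\le8/c)+\frac{\kappa^2}2+\frac{cy}4\le\Big(1-\frac{\kappa^2}2\Big)H(y).$$
Iterate from time 1, and note that $E_y\{H(Y_1)\mid X_1\}\lesssim1$ for $y\le1$. The probability in (A.4) is $O\{(1-\kappa^2/2)^{j/l}\}$. As $\rho\ge\rho_0$, this is $O(\rho^{aj})$ for some $a>0$. □

**Lemma 10** (Freedman, 1975). *Let $V_1,\dots,V_M$ be martingale differences with $|V_\nu|\le L$ and conditional variances at most $v$. Then, for $t>0$,*
$$P\Big(\Big|\frac1M\sum_\nu V_\nu\Big|>t\Big)\le2\exp\Big\{-\frac{Mt^2}{2(v+Lt)}\Big\}.$$

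**Lemma 11** (Assouad; see Tsybakov, 2009, Theorem 2.12). *Let $P_\omega$, $\omega\in\{-1,1\}^{M_0}$, be probability measures whose Kullback–Leibler divergence is at most one whenever the indices differ in one coordinate. Then every estimator $\tilde\omega$ satisfies*
$$\max_\omega E_\omega\#\{j:\tilde\omega_j\ne\omega_j\}\ge M_0/8 .$$
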